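# Old Steps versus Old Gradients: A Local Dichotomy for Exact Subspace Minimization of Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

We study methods that minimize the objective exactly, without restarts, over the span of the current gradient, $p\ge 0$ earlier gradients and $q\ge1$ earlier steps. On quadratics they all coincide with the conjugate gradient method. We determine which of them keep its local behavior, to every finite order, on strongly convex functions with Lipschitz gradient and Hessian. Let $\kappa$ be the condition number and $\delta$ the initial distance to the minimizer. If $p=0$, then for each fixed $N$ and small $\delta$ the error falls below $\delta^N$ within $N\sqrt\kappa\ln(1/\delta)$ iterations, and in dimension $n$ it is $O(\delta^{j+1})$ after $jn$ iterations. If $p\ge1$, both statements fail. For large $\kappa$ there are a function and starting points arbitrarily near its minimizer for which the $k$th error exceeds $c\,\delta^4(1-C/\kappa)^k$, where $C$ depends only on $p$ and $q$. For the three-term subspace $p=q=1$, with a $C^3$ objective and $n\ge9$, such a bound holds with $\delta^2$ on an open set of problems and starting directions. Moreover, in that setting, for almost every Hessian, third derivative and starting direction, the error after any fixed number $k\ge n$ of iterations has exact order $\delta^2$.

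## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth and strongly convex. Methods with low storage generate iterates

$$x_{k+1}=x_k+s_k,\qquad k\ge0,\tag{2}$$

and a conjugate gradient (CG) method takes steps of the form

$$s_k=-\alpha_kg_k+\beta_ks_{k-1},\qquad \beta_0=0,\tag{3}$$

where $g_k=\nabla f(x_k)$. On a quadratic with condition number $\kappa$, linear CG [1] terminates within $n$ steps and needs $O(\sqrt\kappa)$ steps per digit of accuracy.

Subspace techniques obtain the coefficients by minimizing $f$, or a model of it, over a small subspace. Miele and Cantrell [2] and Yuan and Stoer [3] used $\operatorname{Span}\{g_k,s_{k-1}\}$. This plane has been enlarged in two ways. Cragg and Levy [4] and Yang et al. [5] added older steps. Andrei [6] and Yao et al. [7] added the previous gradient, which gives the three-term subspace $\operatorname{Span}\{g_k,s_{k-1},g_{k-1}\}$. All of these belong to the family

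$$\Omega_k=\operatorname{Span}\{g_k,g_{k-1},\dots,g_{k-p},\ s_{k-1},\dots,s_{k-q}\},\qquad p\ge0,\quad q\ge1.\tag{4}$$

See [8, 9] for further choices. The basic design question is which old vectors are worth keeping.

Existing theory does not separate the members of (4). On quadratics, exact minimization over any of them is linear CG. Over all smooth strongly convex functions and starting points, classical CG formulas need not improve on steepest descent [10], and Kuruzov et al. [11] show that a wide class of exact subspace methods does not accelerate. Fast rates are known when accelerated gradient steps are inserted [12] and, locally, when CG is restarted [13, 14]. Crowder and Wolfe [15] and Powell [16] showed that CG on a quadratic may converge only linearly if its first direction is wrong. Here we start in the usual way, with a steepest descent step, at a small distance $\delta$ from the minimizer. Then $f$ is almost quadratic, and one might expect all members of (4) to behave alike.

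We show that they do not. For exact minimization over (4), and for $f$ with Lipschitz gradient and Hessian, we prove the following.

(i) If $p=0$, the min–max bound of linear CG holds on a slightly widened spectrum, down to relative accuracy $\delta^N$ for any fixed $N$. How small $\delta$ must be does not depend on the dimension (Theorem 1).

(ii) If $p\ge1$ and $\kappa$ is large, there are a function and starting points arbitrarily near its minimizer from which order $\kappa$ iterations per digit are needed beyond accuracy $\delta^4$. This is the order of steepest descent (Theorems 2 and 3).

(iii) For the three-term subspace, with $f\in C^3$ and $n\ge9$, the slowdown starts at accuracy $\delta^2$ and occurs on an open set of data. For almost all data, no fixed number of iterations gives an error $o(\delta^2)$ (Theorem 3). After $g_{k-1}$ is deleted, or replaced by $s_{k-2}$, the error is $O(\delta^3)$ after $2n$ iterations.

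These are results about the subspaces themselves. They do not cover algorithms, such as that of [7], which replace the exact minimization by an estimated model and a line search.

The proof of (i) adapts ideas of Paige [17, 19] and Greenbaum [18] on the perturbed Lanczos process; see also Chen [20]. The new point there is the control of the extra coefficients. For (ii), we identify a mechanism by which an old gradient keeps an obsolete direction in the subspace.

The paper is organized as follows. Section 2 derives the search direction, and Section 3 states the algorithm. Section 4 proves (i). Section 5 proves (ii) and (iii), and Section 6 concludes.

## 2. Derivation of the Search Direction

Vectors with negative indices are omitted from (4). Since $f$ is strongly convex, its minimizer $x_{k+1}$ over $x_k+\Omega_k$ is characterized by

$$s_k\in\Omega_k,\qquad g_{k+1}\perp\Omega_k.\tag{5}$$

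Let $W_k$ be the span of the vectors in (4) other than $g_k$. Then $W_k\subset\Omega_{k-1}\cap\Omega_k$, so

$$g_k\perp W_k,\qquad g_{k+1}\perp W_k.\tag{6}$$

Suppose that $g_k\ne0$. Put $y_k=g_{k+1}-g_k$ and

$$\gamma_k=\|g_k\|,\quad z_k=\frac{g_k}{\gamma_k},\quad r_k=\frac{\gamma_{k+1}}{\gamma_k},\quad \sigma_k=s_k^Ty_k=-g_k^Ts_k,\quad \alpha_k=\frac{\sigma_k}{\gamma_k^2},\quad d_k=\frac{s_k}{\alpha_k\gamma_k}.\tag{7}$$

We set $r_{-1}=0$, and $z_{k+1}=0$ if $g_{k+1}=0$. Since $z_k^Td_k=-1$, (6) shows that

$$d_k=-z_k+r_{k-1}d_{k-1}+h_k,\qquad h_k\in W_k,\qquad h_0=0.\tag{8}$$

The first two terms form the normalized Fletcher–Reeves direction. We call $h_k$ the *defect*. It behaves differently in two cases.

**Case I.** $p=0$. For $k-q\le j<k$, both $d_j$ and $d_{j-1}$ lie in $\Omega_{k-1}$. Hence (8) gives

$$z_k^Tz_j=z_k^Th_j.\tag{9}$$

Recent gradients therefore stay nearly orthogonal while the defects are small, however sharply $\gamma_k$ drops.

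**Case II.** $p\ge1$. Now $\Omega_{k+1}$ contains both $d_k$ and $z_k$, and so it contains $r_{k-1}d_{k-1}+h_k$. After a sharp drop of the gradient norm, this vector may be tiny, so that step $k$ is nearly a restart. But a span does not depend on the lengths of its generators. The tiny vector keeps an old direction fully available in the next minimization.

## 3. The SM(p, q) Algorithm

The method studied below is the following (Algorithm 1).

*Step 1:* choose $x_0\in\mathbb R^n$ and set $k:=0$.

*Step 2:* if $g_k=0$, stop; all later iterates are taken to be $x_k$.

*Step 3:* form $\Omega_k$ by (4), and let $x_{k+1}$ minimize $f$ over $x_k+\Omega_k$.

*Step 4:* set $k:=k+1$ and return to Step 2.

On a strictly convex quadratic, the iterates of linear CG satisfy (5). Thus SM$(p,q)$ is then linear CG.

## 4. Convergence Analysis

The following assumptions are in force in the rest of the paper.

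**Assumption 1.** $f\in C^2(\mathbb R^n)$ and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.

**Assumption 2.** $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.

We translate so that the minimizer is $0$ and $f(0)=0$. Put $A=\nabla^2f(0)$, $\kappa=L/\mu$ and $\varepsilon_k=M\sqrt{f(x_k)}$, with $\varepsilon_k=\varepsilon_0$ for $k<0$. In Lemmas 1–3 and 6, the constants $C$ and those in $O(\cdot)$ depend only on $\mu$, $L$ and $q$.

**Lemma 1.** *For SM$(p,q)$, the sequence $\varepsilon_k$ is nonincreasing, and*

$$\frac{\mu}{L^2}\le\alpha_k\le\frac1\mu,\qquad 1\le\|d_k\|\le\kappa,\qquad r_k\le\sqrt\kappa,\qquad \sum_{j\ge k}\varepsilon_j\le2\kappa\varepsilon_k.\tag{10}$$

*Moreover, with $a_k=1/\alpha_k+r_{k-1}^2/\alpha_{k-1}$ and $b_k=-r_k/\alpha_k$,*

$$Ad_k=(r_kz_{k+1}-z_k)/\alpha_k+O(\varepsilon_k),\tag{11}$$

$$w^TAd_k=O(\varepsilon_k\|w\|)\quad(w\in W_k),\qquad h_k^TAd_{k-1}=O(\varepsilon_{k-1}),\tag{12}$$

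$$Az_k=b_kz_{k+1}+a_kz_k+b_{k-1}z_{k-1}+e_k,\qquad e_k=Ah_k+O(\varepsilon_{k-1}).\tag{13}$$

*Proof.* Since $g_{k+1}\perp s_k$ and $g_k\in\Omega_k$,

$$\tfrac L2\|s_k\|^2\ge f(x_k)-f(x_{k+1})\ge\gamma_k^2/(2L).$$

Also $\mu\|s_k\|^2\le\sigma_k\le\gamma_k\|s_k\|$ and $2\mu f(x_k)\le\gamma_k^2\le2Lf(x_k)$. Thus $\gamma_k/L\le\|s_k\|\le\gamma_k/\mu$ and $f(x_{k+1})\le(1-1/\kappa)f(x_k)$, and (10) follows.

Assumption 2 gives $y_k=As_k+O(\varepsilon_k\|s_k\|)$, which is (11). With (6), this gives the first part of (12). By (11), both $z_k^TAd_{k-1}$ and $r_{k-1}d_{k-1}^TAd_{k-1}$ equal $r_{k-1}/\alpha_{k-1}+O(\varepsilon_{k-1})$. Hence (8) gives the second part. Finally, multiplying (8) by $A$ and using (11) twice gives (13). ∎

For Case I, define

$$\tau_k=\max_{k-2q\le i<k}|z_k^Td_i|,\qquad \theta_k=\min_{k-2q\le i<k}\min\{1,r_i\},\qquad E_k=\sum_{i<k}(\|h_i\|+\|e_i\|),$$

where $k\ge1$ and only indices $i\ge0$ are used. Always $\tau_k\le\kappa$.

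**Lemma 2.** *If $p=0$ and $\varepsilon_0$ is small enough in terms of $\mu,L,q$, then*

$$\|h_k\|\le C\varepsilon_{k-q}+C\tau_k\sum_{j=k-q}^{k-1}\|h_j\|.\tag{14}$$

*Proof.* By (12), the matrix $(d_i^TAd_j)$ of at most $q$ consecutive directions has diagonal entries at least $\mu$ and other entries $O(\varepsilon_0)$. Thus $d_{k-1},\dots,d_{k-q}$ is a uniformly well-conditioned basis of $W_k$, for every $k$. Consequently,

$$\|h_k\|\le C\max_{k-q\le j<k}|h_k^TAd_j|,\qquad |z_k^Th_j|\le C\tau_k\|h_j\|\quad(k-q\le j<k).$$

The term $j=k-1$ in the maximum is covered by (12). For $k-q\le j\le k-2$, (8), (11) and (12) give

$$h_k^TAd_j=(r_jz_k^Tz_{j+1}-z_k^Tz_j)/\alpha_j+O(\varepsilon_{k-q}).$$

Substituting (9) proves (14). ∎

The next lemma shows that the multiplier $\tau_k$ is small unless the gradient norm has just dropped sharply. Its proof starts from Paige's commutator identity [17].

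**Lemma 3.** *There is an integer $\nu\ge1$, depending only on $q$, such that $\tau_k\le C\theta_k^{-\nu}E_k$.*

*Proof.* Let $J$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_k$ and off-diagonal $b_0,\dots,b_{k-1}$. Let $\Lambda$ be the strictly lower triangular part of $(z_i^Tz_j)_{0\le i,j\le k}$. By (13), the symmetry of $A$ and $z_i\perp z_{i+1}$, we have for $i<k$

$$(J\Lambda-\Lambda J)_{ij}=\begin{cases}z_i^Te_j-z_j^Te_i,&j<i,\\0,&j\ge i.\end{cases}$$

Let $\ell\le m<k$ and $\ell<2q$, and put $X=\Lambda J^\ell$. The matrix $J^\ell$ has bounded entries and bandwidth. Therefore

$$b_m(X_{m+1,m}-X_{m,m+1})=\sum_{i\le m}(JX-XJ)_{ii}=\sum_{i\le m}\big((J\Lambda-\Lambda J)J^\ell\big)_{ii}=O(E_k).$$

The left side equals $b_mb_{m-1}\cdots b_{m-\ell}\,z_{m+1}^Tz_{m-\ell}$ plus a combination, with bounded coefficients, of the products $z_i^Tz_j$ with $m-\ell<j<i\le m+1$. Since $|b_i|\ge\mu r_i$, induction on $i-j$ gives

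$$|z_i^Tz_j|\le C\theta_k^{-\nu'}E_k\qquad(k-2q\le j<i\le k),$$

where $\nu'$ depends only on $q$. Finally, $z_k^Td_{k-1}=0$, and (8) gives $r_{i-1}z_k^Td_{i-1}=z_k^T(d_i+z_i-h_i)$. Apply this for $i=k-1,k-2,\dots$ to obtain the claim with $\nu=\nu'+2q$. ∎

We also need a version of Greenbaum's backward theorem [18]. Related enlarged models appear in [19, 20]. We include a proof because we need a bound that is linear in the summed errors.

**Lemma 4.** *Let $z_0,\dots,z_K$ be unit vectors such that $z_k\perp z_{k+1}$ and the recurrence in (13) holds for $k<K$, with $b_{-1}=0$. Then some orthonormal vectors $\hat z_0,\dots,\hat z_K$ satisfy that recurrence with $e_k=0$ and with $A$ replaced by a symmetric matrix $\tilde A$. Every eigenvalue of $\tilde A$ is within $6\sum_{k<K}\|e_k\|$ of an eigenvalue of $A$.*

*Proof.* Let $\iota_0,\dots,\iota_K$ be the standard basis of $\mathbb R^{K+1}$, and let $Z$ be the cyclic shift $\iota_j\mapsto\iota_{j+1}$. Put $P_k=z_kz_k^T$ and

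$$D_k=I\otimes(I-P_k)+Z\otimes P_k,\qquad U_k=D_0\cdots D_{k-1},\qquad \hat z_k=U_k(\iota_0\otimes z_k).$$

The $D_k$ are orthogonal. For $j<k$,

$$\hat z_j^T\hat z_k=(\iota_K\otimes z_j)^TD_{j+1}\cdots D_{k-1}(\iota_0\otimes z_k)=0,$$

because fewer than $K$ shifts cannot move $\iota_0$ to $\iota_K$. Define $B_0=I\otimes A$ and

$$B_{k+1}=I\otimes A+b_k\big[(Z-I)\otimes z_{k+1}z_k^T+(Z^T-I)\otimes z_kz_{k+1}^T\big].$$

Split the space by the projector $I\otimes P_k$. The matrices $D_k^TB_kD_k$ and $B_{k+1}$ have equal diagonal blocks. By the recurrence, their off-diagonal blocks differ by $(Z-I)\otimes(I-P_k)e_kz_k^T$ and its transpose. Thus $\hat A_k=U_kB_kU_k^T$ satisfies $\|\hat A_{k+1}-\hat A_k\|\le2\|e_k\|$. Direct substitution also gives

$$\hat A_k\hat z_k=b_k\hat z_{k+1}+a_k\hat z_k+b_{k-1}\hat z_{k-1}+U_k(\iota_0\otimes e_k).$$

Hence the $\hat z_k$ satisfy the recurrence for $\hat A_0=I\otimes A$ with residuals

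$$U_k(\iota_0\otimes e_k)-\sum_{j<k}(\hat A_{j+1}-\hat A_j)\hat z_k.$$

Let $R$ have these columns, and let $V=[\hat z_0,\dots,\hat z_{K-1}]$. Grouping the terms by $j$ and using orthonormality gives $\|R\|\le3\sum\|e_k\|$. The matrix $V^TR$ is symmetric. Therefore $\Delta=RV^T+VR^T(I-VV^T)$ is symmetric, with $\Delta V=R$ and $\|\Delta\|\le2\|R\|$. Take $\tilde A=I\otimes A-\Delta$. ∎

**Theorem 1.** *Let $p=0$ and $q\ge1$, and let Assumptions 1 and 2 hold. There is $C>1$, depending only on $\mu,L,M,q$, with the following property. If $N\ge1$ is an integer and $\delta=\|x_0\|\le C^{-4N}$, then for all $k$*

$$\|g_k\|\le\|g_0\|\max\Big\{\delta^N,\ 2\sqrt\kappa\min_{\substack{\deg P\le k\\P(0)=1}}\ \max_{\operatorname{dist}(\lambda,\operatorname{spec}A)\le C^N\delta}|P(\lambda)|\Big\},\tag{15}$$

*where $\lambda$ is real.*

*Proof.* The constants $C_i$ below depend only on $\mu,L,M,q$, and $C$ is chosen last. Fix $K\ge1$ with $\gamma_K>\delta^N\gamma_0$. Then $f(x_K)\ge\delta^{2N}f(x_0)/\kappa$.

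Call $j<K$ a *drop* if $r_j<\delta^{1/(2\nu)}$. We may assume that $\kappa\le\delta^{-1/(2\nu)}$. At a drop, $f$ is multiplied by at most $\kappa r_j^2\le\delta^{1/(2\nu)}$. Since $f(x_j)$ is nonincreasing, there are at most $4\nu N+1$ drops. Call $k$ *exceptional* if one of the $2q$ preceding indices is a drop. There are at most $10q\nu N$ exceptional indices.

Put $H_k=\delta+\sum_{j\le k}\|h_j\|$. By (10) and (13), $E_k\le C_1H_{k-1}$. At an exceptional index, (14) and $\tau_k\le\kappa$ give $H_k\le C_2H_{k-1}$.

At any other index, if $H_{k-1}\le\delta^{3/4}$, Lemma 3 gives $\tau_k=O(\delta^{1/4})$. The coefficient of the sum in (14) is then at most $1/(2q)$. Summing (14) over consecutive such indices $i+1,\dots,k$ gives

$$H_k\le H_i+C_3\delta+\tfrac12H_k,$$

so $H_k\le2(1+C_3)H_i$.

Thus each exceptional index, and each stretch between exceptional indices, multiplies $H_k$ by a bounded factor. By induction, $H_k\le C_4^N\delta\le\delta^{3/4}$ for all $k<K$, provided that $C\ge C_4$. For large $C$ we obtain $6E_K\le C^N\delta\le\mu/2$.

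Apply Lemma 4 and put $\hat g_k=\gamma_k\hat z_k$. The recurrence becomes

$$\tilde A\hat g_k=-\frac{\hat g_{k+1}-\hat g_k}{\alpha_k}+r_{k-1}^2\frac{\hat g_k-\hat g_{k-1}}{\alpha_{k-1}}.$$

So $\hat g_k=P(\tilde A)\hat g_0$ for a polynomial $P$ of degree $k$ with $P(0)=1$. These vectors are mutually orthogonal, and hence they are the residuals of linear CG for $\tilde A$. In particular, $\hat g_K$ minimizes the $\tilde A^{-1}$-norm of $P(\tilde A)\hat g_0$ over $\deg P\le K$, $P(0)=1$. Since $\tilde A$ has condition number at most $4\kappa$, (15) follows. ∎

**Corollary 1.** *Let $p=0$, $q\ge1$ and $\delta=\|x_0\|$.*

*(a) For each $N\ge1$ there is $\delta_0=\delta_0(\mu,L,M,q,N)>0$ such that, if $\delta\le\delta_0$, then $\|x_k\|\le\delta^N$ for some $k\le N\sqrt\kappa\ln(1/\delta)$.*

*(b) For fixed $f$ and each $j\ge1$, $\|x_{jn}\|=O(\delta^{j+1})$ as $\delta\to0$.*

*Proof.* Chebyshev polynomials on $[\mu/2,2L]$ bound the min–max in (15) by $2e^{-k/\sqrt\kappa}$. For $k=\lfloor N\sqrt\kappa\ln(1/\delta)\rfloor$ this gives $\|x_k\|=O(\delta^{N+1})$, which proves (a). For (b), take $N=j$ and $P(\lambda)=\det(I-\lambda A^{-1})^j$. ∎

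## 5. Slow Convergence Results

We turn to Case II. Multiplying $f$ by a positive constant does not change the iterates, so in the constructions we take $L=4$ and $\mu=4/\kappa$.

We use the following fact twice. *Every vector $w\ne0$ is parallel to the last nonzero gradient of a linear CG run whose length is the dimension of the Krylov space of $w$.* Indeed, on that space $A$ is irreducible and tridiagonal in the Lanczos basis generated by $w$. If the first gradient is the last vector of this basis, the gradients run through the basis in reverse order.

The next lemma gives a slow trajectory that looks like linear CG within a short window. It is a heavy-ball spiral, in the spirit of the example in [15] and the roots-of-unity cycles in [21].

**Lemma 5.** *Let $t\ge3$ be an integer, $\kappa>4t^2$ and $\rho=(1-4t^2/\kappa)^{1/(2t)}$. There are a symmetric $A$ on $\mathbb R^{2t}$ with $\mu I\prec A\prec LI$ and points $X_j$, $j\in\mathbb Z$, with $\|X_j\|=\rho^j\|X_0\|$, such that $G_j=AX_j$ and $S_j=X_{j+1}-X_j$ satisfy*

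$$S_j=-G_j+\rho^2S_{j-1},\qquad G_j\perp G_{j-i},\qquad G_j\perp S_{j-i}\qquad(1\le i<t).\tag{16}$$

*Also $\|G_j\|=\rho^j$ and $G_0^TX_0=\|S_0\|^2=1/(1-\rho^2)$.*

*Proof.* Choose $\phi\in(0,\pi/2)$ with $\cos\phi=\rho^t$. Let $\zeta_1,\dots,\zeta_t$ be the $t$th roots of $\xi=\rho^te^{\mathrm i\phi}$. On $\mathbb C^t=\mathbb R^{2t}$, put

$$A=\operatorname{diag}(|1-\zeta_l|^2),\qquad G_j=t^{-1/2}(\zeta_l^j)_{l=1}^t,\qquad X_j=A^{-1}G_j.$$

The eigenvalues are less than $4$. The smallest is

$$|1-\rho e^{\mathrm i\phi/t}|^2\ge\sin^2(\phi/t)>t^{-2}\sin^2\phi=4/\kappa.$$

Componentwise, $S_j=-G_j/(1-\bar\zeta_l)$. This gives the recurrence and $\|S_0\|^2=G_0^TX_0$. The gradients are orthogonal as stated because $\sum_l\zeta_l^i=0$ for $1\le i<t$. Further,

$$G_{j+1}^TS_j=-\frac{\rho^{2j}}t\operatorname{Re}\sum_l\frac{\zeta_l}{1-\zeta_l}=-\rho^{2j}\operatorname{Re}\frac{\xi}{1-\xi}=0,$$

since $\operatorname{Re}\xi=|\xi|^2$. The recurrence then gives orthogonality to the earlier steps. Finally,

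$$\rho^2G_0^TX_0=G_1^TX_1=G_1^TX_0=G_0^TX_1=G_0^TX_0-1.\qquad∎$$

**Theorem 2.** *Let $p,q\ge1$ with $(p,q)\ne(1,1)$, let $t=\max\{p,q\}+2$, and let $\kappa=L/\mu>4t^2$. There is a function of at most $3t$ variables that satisfies Assumptions 1 and 2, for some $M$, and has the following property. For some $c>0$ and a sequence of starting points $x_0\to0$, the iterates of SM$(p,q)$ obey*

$$\|x_k\|\ge c\,\|x_0\|^4\,(1-4t^2/\kappa)^{k/(2t)}>0\qquad\text{for all }k.$$

*Proof.* As in Powell [22], we prescribe the iterates first and interpolate afterwards.

Put $\ell=\max\{p,q+1\}$ and $\mathbb R^n=V_1\oplus V_2$, where $V_1=\mathbb R^{2t}$ and $V_2=\mathbb R^\ell$. Let $A$ be the matrix of Lemma 5 on $V_1$, and let it have distinct eigenvalues in $(\mu,L)$ on $V_2$. Put $w=S_{-1}$.

Take a linear CG run $X'_0,\dots,X'_m=0$ in $V_1$ whose last nonzero gradient $AX'_{m-1}$ is parallel to $w$. Take another, $X''_0,\dots,X''_\ell=0$, of exactly $\ell$ steps in $V_2$. Denote their steps by $S'_j$ and $S''_j$. Write $S''_j=-\alpha''_jAX''_j+\beta''_jS''_{j-1}$, where $\beta''_0=0$ and $\beta''_j\ge0$. Put $c_0=1$ and $c_j=1+\beta''_jc_{j-1}$.

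For small $\delta>0$, prescribe three phases:

$$\begin{aligned}
g_j&=\delta AX'_j,& s_j&=\delta S'_j&&(0\le j<m),\\
g_{m+j}&=\delta^2AX''_j,& s_{m+j}&=\delta^2S''_j+\delta^4c_jw&&(0\le j<\ell),\\
g_{m+\ell+j}&=\delta^4G_j,& s_{m+\ell+j}&=\delta^4S_j&&(j\ge0).
\end{aligned}\tag{17}$$

Set $x_k=-\sum_{i\ge k}s_i$. The middle phase clears the first phase from the subspace, except for the direction $w$. We now verify (5).

*The steps lie in the subspaces.* We have

$$s_{m+j}=-\alpha''_jg_{m+j}+\beta''_js_{m+j-1}+\delta^4w\qquad(0\le j<\ell)\tag{18}$$

and $S_0=-G_0+\rho^2w$. All other steps have the form (3). So it suffices to show that $w\in\Omega_{m+j}$ for $0\le j\le\ell$.

- For $j=0$, this holds because $w$ is parallel to $g_{m-1}$.
- For $j\ge1$ and $q\ge2$, it follows from (18) with index $j-1$.
- For $j\ge1$ and $q=1$, we have $\ell=p$. Then $\Omega_{m+j}$ contains $g_m,\dots,g_{m+j-1}$, hence $S''_{j-1}$. It also contains $s_{m+j-1}$, hence $w$.

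*The gradients are orthogonal to the subspaces.* For the gradients of the first two phases, this follows from linear CG and $V_1\perp V_2$. By the choice of $\ell$, we have $\Omega_{m+\ell-1}\subset V_2+\operatorname{Span}\{w\}$, which is orthogonal to $G_0$. For $j\ge0$,

$$\Omega_{m+\ell+j}\subset V_2+\operatorname{Span}\{G_j,\dots,G_{j-p},S_{j-1},\dots,S_{j-q}\},$$

which is orthogonal to $G_{j+1}$ by (16).

*Interpolation.* In the three phases we have, respectively,

$$x_j=\delta X'_j+O(\delta^2),\qquad x_{m+j}=\delta^2X''_j+O(\delta^4),\qquad x_{m+\ell+j}=\delta^4X_j.$$

Thus $g_k-Ax_k$ is $O(\|x_k\|^2)$ for $k<m+\ell$ and is zero afterwards.

Scale the two CG runs beforehand so that none of their nonzero points has its norm in $\{\rho^i\|X_0\|:i\in\mathbb Z\}$. Carry out (17) for a sequence $\delta_i$ of powers of $\rho$ with $\delta_{i+1}\le\delta_i^3$. Around each point $x_k$, $k<m+\ell$, of each trajectory, take the ball of radius $\beta\|x_k\|$. If $\beta$ and $\delta_1$ are small, these balls are disjoint and contain no point of any third phase.

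Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Summing over all the balls, define

$$f(x)=\tfrac12x^TAx+\sum(g_k-Ax_k)^T(x-x_k)\,\chi\Big(\frac{x-x_k}{\beta\|x_k\|}\Big).$$

For $j\le3$, the $j$th derivatives of each summand are $O(\|x_k\|^{3-j})$. Hence $f\in C^2$, and its Hessian is Lipschitz and within $O(\delta_1)$ of $A$. So both assumptions hold for small $\delta_1$. At every prescribed point, $\nabla f(x_k)=g_k$. By (5), the trajectories are runs of SM$(p,q)$, and the bound follows from $\|X_j\|=\rho^j\|X_0\|$. ∎

For the three-term subspace we prove more. We first show that slow convergence is stable. Define

$$F_k=g_k^Tx_k,\qquad \bar s_k=\frac{s_k}{\sigma_k}=\frac{d_k}{\gamma_k},\qquad Q_k=\bar s_k^Tx_k+F_k\|\bar s_k\|^2.\tag{19}$$

Assumption 1 gives $\mu\|x_k\|^2\le F_k\le L\|x_k\|^2$ and $\gamma_k^2/L\le F_k\le\gamma_k^2/\mu$.

**Lemma 6.** *Let $p=q=1$ and $\kappa\ge10^4$. There is $\eta=\eta(\mu,L)>0$ with the following property. If, for some $m\ge3$, we have $\varepsilon_{m-2}<\eta$ and*

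$$\|h_{m-1}\|,\ \|h_m\|,\ |z_{m+1}^Tz_{m-2}|<\eta,\qquad r_{m-2},r_{m-1},r_m>\tfrac12,\qquad \mu Q_m>\frac\kappa{80},\tag{20}$$

*then $F_{k+1}\ge(1-100/\kappa)F_k$ for all $k\ge m$.*

*Proof.* *A large $Q_k$ forces a slow step.* Since $F_{k+1}=F_k+y_k^Tx_k$ and $y_k^Tx_k=s_k^Tg_k+O(\varepsilon_k\gamma_k^2)$,

$$F_{k+1}=F_k-\sigma_k(1+O(\varepsilon_k)).\tag{21}$$

Put $\omega=F_k/\sigma_k$. From $\|\bar s_k\|^2\le1/(\mu\sigma_k)$ we get $\mu Q_k\le\sqrt\omega+\omega$. If $\mu Q_k\ge\kappa/90$, then $\omega\ge100$, and so $\omega\ge\kappa/99$. For small $\eta$, (21) then gives the claimed inequality at index $k$, and hence $r_k\ge1/(2\sqrt\kappa)$.

*Two quantities are nearly conserved.* By (21) and $x_k=x_{k-1}+\sigma_{k-1}\bar s_{k-1}$,

$$Q_{k-1}=\bar s_{k-1}^Tx_k+F_k\|\bar s_{k-1}\|^2+O(\varepsilon_{k-1}).$$

Since $g_k\perp\bar s_{k-1}$, the right side is unchanged when $\bar s_{k-1}$ is replaced by $\bar s_{k-1}-g_k/\gamma_k^2$. By (8), this vector is $\bar s_k-h_k/\gamma_k$. Therefore

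$$|Q_k-Q_{k-1}|\le C(\|h_k\|+\varepsilon_{k-1}).\tag{22}$$

Next put $\Gamma_k=b_kb_{k-1}b_{k-2}\,z_{k+1}^Tz_{k-2}$. Any three consecutive gradients are orthogonal. Inserting (13) into $z_{k-2}^TAz_k=z_k^TAz_{k-2}$ and multiplying by $b_{k-1}b_{k-2}$ gives

$$|\Gamma_k-\Gamma_{k-1}|\le C(\|h_k\|+\|h_{k-2}\|+\varepsilon_{k-3}).\tag{23}$$

*The defect contracts.* Let $k>m$, and suppose that $r_{k-1},r_{k-2},r_{k-3}\ge1/(2\sqrt\kappa)$. For $j=k-1,k-2$, the vector $d_j+z_j$ is orthogonal to $z_j$, and

$$(d_j+z_j)^TAd_{j-1}=r_{j-1}/\alpha_{j-1}+O(\eta).$$

So $z_j,d_j$ is a uniformly well-conditioned basis of $W_{j+1}$. By (8) and (11)–(13),

$$h_k^TAz_{k-1}=z_k^TAz_{k-1}-b_{k-1}+O(\varepsilon_{k-1})=h_{k-1}^TAz_k+O(\varepsilon_{k-2}).$$

Since $h_{k-1}\perp z_{k-1},z_k$, (13) gives $h_{k-1}^TAz_k=b_kz_{k+1}^Th_{k-1}+e_k^Th_{k-1}$. Expand $h_{k-1}$ in the basis $z_{k-2},d_{k-2}$. We have $|b_kz_{k+1}^Tz_{k-2}|\le C|\Gamma_k|$. Also $r_{k-2}z_{k+1}^Td_{k-2}=-z_{k+1}^Th_{k-1}$, because $z_{k+1}\perp d_{k-1},z_{k-1}$. Together with the bound on $h_k^TAd_{k-1}$ in (12), this yields

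$$\|h_k\|\le C\varepsilon_{k-2}+C\|h_{k-1}\|\big(|\Gamma_k|+\|h_{k-1}\|+\|h_k\|\big).\tag{24}$$

*Induction.* We show that $\sum_{j=m-1}^k\|h_j\|\le\sqrt\eta$ and $\mu Q_k\ge\kappa/90$ for all $k\ge m$. Both hold for $k=m$. Suppose that they hold up to $k-1$. Then (24) applies, and (23) gives $|\Gamma_k|\le C(\sqrt\eta+\|h_k\|)$. For small $\eta$, therefore,

$$\|h_k\|\le C\varepsilon_{k-2}+\tfrac12\|h_{k-1}\|.$$

The same holds at the earlier indices above $m$. Summing gives $\sum_{j=m-1}^k\|h_j\|\le C\eta$, and then (22) gives $|Q_k-Q_m|\le C\eta$. This closes the induction. ∎

We next determine what happens after the first $n$ steps. Let $f\in C^3$, $T=\nabla^3f(0)$, $n\ge3$ and $x_0=\delta u$. Call $(A,u)$ *regular* if linear CG for $\frac12x^TAx$, started at $u$, takes exactly $n$ steps. Denote its last step by $v$.

Given vectors $\bar g\ne0$ and $w\ne0$ with $w\perp\bar g,A\bar g$, define points $Y_j$ for the same quadratic as follows: $Y_0=A^{-1}\bar g$; $Y_1$ is the minimizer over $Y_0+\operatorname{Span}\{\bar g\}$; $Y_2$ is the minimizer over $Y_1+\operatorname{Span}\{AY_1,\bar g,w\}$; and the later points are generated by the rule of SM$(1,1)$.

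**Lemma 7.** *Let $p=q=1$. There are vectors $\bar g,w$ that depend rationally on $(A,T,u)$, without poles when $(A,u)$ is regular, such that*

$$\bar g\perp v,Av,A^2v,\qquad w\in\operatorname{Span}\{v,Av\},\tag{25}$$

*and the following statements hold.*

*(a) If $\bar g$, $w$ and $Y_0,\dots,Y_{j-1}$ are nonzero, then $x_{n+j}/\delta^2\to Y_j$ as $\delta\to0$, locally uniformly in $u$.*

*(b) For regular $(A,u)$, every pair $(\bar g,w)$ that satisfies (25) with $\bar g\ne0$ arises from some symmetric tensor $T$.*

*Proof.* The map $\Phi(\delta,x)=\nabla f(\delta x)/\delta$ extends to a $C^1$ map with $\Phi(0,x)=Ax$ and $\partial_\delta\Phi(0,x)=\frac12T[x,x]$. The scaled iterates $\bar x_k=x_k/\delta$ solve

$$\bar x_{k+1}=\bar x_k+V_kc_k,\qquad V_k^T\Phi(\delta,\bar x_{k+1})=0.\tag{26}$$

Here $V_k=[\Phi(\delta,\bar x_k),\Phi(\delta,\bar x_{k-1}),\bar x_k-\bar x_{k-1}]$, with only the first $k+1$ columns kept when $k<2$.

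At $\delta=0$ this is linear CG, and $V_k$ has full column rank for $k<n$. By the implicit function theorem, $\bar x_0,\dots,\bar x_n$ are $C^1$ in $(\delta,u)$. Their $\delta$-derivatives at $0$ solve linear systems with the matrices $V_k^TAV_k$, so they are rational in $(A,T,u)$. Put $\bar g=A\,\partial_\delta\bar x_n|_{\delta=0}$. Since $\bar x_n=0$ at $\delta=0$, we have $g_n/\delta^2\to\bar g$.

Let $\Pi$ be the orthogonal projector onto the complement of the range of $V_{n-1}$, and let $U=[g_{n-1},s_{n-1}]/\delta$. Both are $C^1$ in $(\delta,u)$. Write $\Pi_0,U_0$ for their values at $\delta=0$.

At the last step of a linear CG run, $As_{n-1}=-g_{n-1}$ and $Ag_{n-1}\in\operatorname{Span}\{g_{n-1},g_{n-2}\}$. Hence, at $\delta=0$, the ranges of $U$ and $V_{n-1}$ are $\operatorname{Span}\{v,Av\}$ and $\operatorname{Span}\{v,Av,A^2v\}$, and $\Pi_0AU_0=0$. Define

$$R=\partial_\delta(\Pi AU)|_{\delta=0},\qquad w=U_0(U_0^TAU_0)^{-1}R^T\bar g.$$

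Since $\Pi g_n=g_n$, (25) holds, and $U^TAg_n=\delta^3(R^T\bar g+o(1))$.

(a) Write $s_n=-\alpha_ng_n+w_n$, with $w_n$ in the range of $U$. By (12), $U^TAs_n=O(\delta^4)$. Therefore

$$w_n=\alpha_n\delta^3(w+o(1)).$$

This is negligible compared with $g_n$. From $g_{n+1}\perp g_n$ we obtain $\alpha_n\to\bar g^T\bar g/\bar g^TA\bar g$, so $x_{n+1}/\delta^2\to Y_1$. However, $\Omega_{n+1}=\operatorname{Span}\{g_{n+1},g_n,w_n\}$ converges to the span of the three orthogonal vectors $AY_1,\bar g,w$. Thus $x_{n+2}/\delta^2\to Y_2$.

The later iterates converge by continuity, because the three spanning vectors of the limiting run remain independent while its points are nonzero. Indeed, $AY_{j+1}$ is orthogonal to the other two, $AY_j$ and $Y_{j+1}-Y_j$. For $j\ge1$ these two are not parallel, since their inner products with $A(Y_j-Y_{j-1})$ are $\|AY_j\|^2$ and $0$. All these limits are locally uniform in $u$.

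(b) Let $(\bar g,w)$ be prescribed, and choose a symmetric $B$ with $B\bar g=-Aw$. The nonzero CG iterates $u_0=u,\dots,u_{n-1}$ form a basis. Let $\ell_k$ be the dual linear forms, and put $\phi_k=Bu_k-\bar g$. The cubic form

$$\tfrac16T[x,x,x]=\sum_{k<n}\ell_k(x)^2\,\phi_k^T\big(x-\tfrac23\ell_k(x)u_k\big)$$

has gradient $\phi_k$ at $u_k$.

Compare $\Phi$ with $\tilde\Phi(\delta,x)=(A+\delta B)x-\delta\bar g$. The two maps agree at $\delta=0$. Their $\delta$-derivatives there agree at $u_0,\dots,u_{n-1}$, and at the last iterate $0$ they differ by $\bar g$, which is annihilated by $V_{n-1}^T$. So (26) gives the same first derivatives of $\bar x_n$, $\Pi$ and $U$ for both maps.

For $\tilde\Phi$ the run is linear CG. Thus $\bar x_n=\delta(A+\delta B)^{-1}\bar g$, which gives the prescribed $\bar g$. Also $\Pi(A+\delta B)U=0$ identically. Hence $R=-\Pi_0BU_0$ and $R^T\bar g=U_0^TAw$, which gives the prescribed $w$. ∎

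**Theorem 3.** *Let $p=q=1$ and $n\ge9$. Consider functions $f\in C^3$ that satisfy Assumptions 1 and 2, and put $A=\nabla^2f(0)$, $T=\nabla^3f(0)$ and $x_0=\delta u$.*

*(a) Let $\kappa=L/\mu\ge10^4$. There is a nonempty open set of triples $(A,T,u)$, with $\mu I\prec A\prec LI$, such that every $f$ with these data satisfies*

$$\|x_k\|\ge c\,\delta^2(1-100/\kappa)^{k/2}\qquad(k\ge0,\ 0<\delta<\delta_0).$$

*The constants $c,\delta_0>0$ depend on $f$ and are locally uniform in $u$. Every triple in this set is realized by a real-analytic $f$.*

*(b) For Lebesgue-almost every triple $(A,T,u)$ with $A\succ0$, without restriction on $\kappa$, and for every fixed $k\ge n$, the ratio $\|x_k\|/\delta^2$ has a finite positive limit as $\delta\to0$.*

*Proof.* (a) Call a triple $(A,\bar g,w)$ with $w\perp\bar g,A\bar g$ *good* if $\mu I\prec A\prec LI$, the vectors $w,Y_0,\dots,Y_4$ are nonzero, and (20) holds with $Y_1,\dots,Y_4$ in the roles of $x_{m-2},\dots,x_{m+1}$ and with gradients $AY_j$. The quantities in (20) are continuous in these points and gradients, and invariant under their common scaling. In particular, goodness is an open condition among such triples.

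*The spiral satisfies (20).* Take $t=4$ in Lemma 5. Then $h_j=0$, $z_{j+3}\perp z_j$ and $r_j=\rho>1/2$. By symmetry, $Q_j$ does not depend on $j$. We have $\sigma_0=1$ and $1-\rho^2\le17/\kappa$. Put $y=\sqrt\mu/(1-\rho^2)\ge2\sqrt\kappa/17>11$. The Cauchy–Schwarz inequality gives

$$\mu Q_0\ge y^2-y\ge\frac{10}{11}\cdot\frac{4\kappa}{289}>\frac\kappa{80}.$$

*A good triple exists.* Extend this $A$ from $\mathbb R^8$ to $\mathbb R^n$ by $\lambda_0I$, where $\lambda_0\in(\mu,L)$ is a new eigenvalue. Let $e$ be a unit eigenvector for $\lambda_0$. For small $\tau>0$, put

$$\bar g=e+\tau(I-A/\lambda_0)^{-1}G_0,$$

with the inverse taken on $\mathbb R^8$. Let $w$ be the orthogonal projection of $S_{-1}$ onto $\{\bar g,A\bar g\}^\perp$.

The Rayleigh quotient of $\bar g$ is $\lambda_0+O(\tau^2)$, so $AY_1=\tau G_0+O(\tau^2)$. As $\tau\to0$, therefore, $w\to S_{-1}$, and $\operatorname{Span}\{AY_1,\bar g,w\}$ tends to $\operatorname{Span}\{G_0,e,S_{-1}\}$. By (16) and continuity, $Y_{j+1}/\tau\to X_j$ for each $j\ge0$. The triple is thus good for small $\tau$.

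*A nearby good triple satisfies (25).* We have $G_0^TAS_{-1}=1$. So in one of the four coordinate planes of $\mathbb C^4$ the projections of $G_0$ and $S_{-1}$ are not orthogonal. The same holds for $\bar g$ and $w$ when $\tau$ is small. Fix such a $\tau$.

Choose an orthonormal basis of this plane in which $\bar g_1w_1=\bar g_2w_2\ne0$. One exists by continuity, because a quarter turn exchanges the two products and their sum is fixed. Complete it to an orthonormal eigenbasis of $A$, compatible with the other coordinate planes.

Perturb the eigenvalues so that they are distinct and $\lambda_1,\lambda_2$ are adjacent. Then replace $w$ by a nearby vector in $\{\bar g,A\bar g\}^\perp$ with no zero coordinate. This is possible because $\bar g$ has at least three nonzero coordinates, so no coordinate vector lies in $\operatorname{Span}\{\bar g,A\bar g\}$. The triple remains good, and $\bar g_1w_1$ and $\bar g_2w_2$ keep the same sign.

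The function $\sum_i\bar g_iw_i/(\lambda_i-\lambda)$ therefore has a zero $\lambda_*$ strictly between $\lambda_1$ and $\lambda_2$. Put $v=(A-\lambda_*I)^{-1}w$. Then $\bar g$ is orthogonal to $v$, $w$ and $Aw$, so (25) holds. The Krylov space of $Av$ is $\mathbb R^n$. By the fact at the start of this section, there is a regular $(A,u)$ whose last gradient is parallel to $Av$, and whose last step is thus parallel to $v$.

*Conclusion.* Lemma 7(b) supplies a tensor $T$ that produces this good triple. By continuity, all data near $(A,T,u)$ produce good triples. For such data and small $\delta$, Lemma 7(a) shows that the hypotheses of Lemma 6 hold with $m=n+3$, and that $\|x_m\|\ge c\delta^2$. This gives the bound for $k\ge m$. The monotonicity of $f(x_k)$ gives it for $k<m$.

Finally, for small $\beta>0$, the analytic function

$$f(x)=\tfrac12x^TAx+\tfrac16T[x,x,x]\,e^{-\|x\|^2/\beta^2}$$

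has the required derivatives at $0$, bounded third derivatives and Hessian $A+O(\beta)$.

(b) Fix $j$. The conditions that $(A,u)$ be regular and that $w,Y_0,\dots,Y_j$ be nonzero are successive nonvanishing conditions on rational functions of $(A,T,u)$. By the bound in (a) and Lemma 7(a), they all hold on a nonempty open set. Hence they fail only on a subset of a proper algebraic set. The union of these sets over $j$ has measure zero, and outside it Lemma 7(a) gives the claim. ∎

**Corollary 2.** *For SM$(p,q)$ with $q\ge1$, the following are equivalent. Here $f$ ranges over all functions, in all dimensions, that satisfy Assumptions 1 and 2 for some $\mu,L,M$.*

*(a) $p=0$.*

*(b) For every $f$ and $N\ge1$ there is $K$ such that $\|x_K\|=O(\|x_0\|^N)$ as $x_0\to0$.*

*(c) There is $C=C(p,q)$ such that, for every $f$, every $N\ge1$ and all sufficiently small $\delta=\|x_0\|$, the error reaches $\delta^N$ within $CN\sqrt\kappa\ln(1/\delta)$ iterations.*

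*Proof.* Corollary 1 shows that (a) implies (b) and (c). Let $p\ge1$. For every large $\kappa$, Theorem 2 or 3 gives a function and starting points tending to $0$ with

$$\|x_k\|\ge c\,\delta^4e^{-C'k/\kappa},\qquad C'=C'(p,q).$$

So (b) fails for $N=5$. Reaching $\delta^5$ takes at least $(\kappa/C')\ln(c/\delta)$ iterations, so (c) fails as well. ∎

## 6. Conclusion

Among the exact subspace methods built on (4), those that store no old gradient are precisely the ones that keep the local bounds of linear CG to every finite order, for all strongly convex objectives with Lipschitz gradient and Hessian. A larger subspace always gives at least as good a next iterate, but it can raise the local cost per digit from order $\sqrt\kappa$ to order $\kappa$. In particular, the two three-dimensional subspaces $\operatorname{Span}\{g_k,s_{k-1},s_{k-2}\}$ and $\operatorname{Span}\{g_k,s_{k-1},g_{k-1}\}$ fall on opposite sides of the dichotomy.

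Two questions remain. For $q=1$, (12) gives $h_k=O(\varepsilon_{k-1})$ when $p=0$, so the floor $\delta^N$ in (15) is unnecessary; we do not know whether it can be removed for $q\ge2$. Also, slow convergence on an open set of data is proved here only for $p=q=1$. For the other subspaces with $p\ge1$, Theorem 2 uses specially chosen functions and starting points.
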